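\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[authoryear]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ti}{\mathbb{S}}
\newcommand{\ab}{\bar{\alpha}}

\begin{document}

\title{\bf On the convergence of Hedge under evolutionary dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the problem of computing globally incrementally deployable equilibria, we revisit a theorem of Avramopoulos. It asserts that Hedge converges to an equilibrium if every equilibrium is evolutionarily dominant and the learning rates vanish and have infinite sum. We show that in symmetric bimatrix games {\em one} dominant strategy suffices and the rates need not vanish. From every interior start, Hedge converges to a single Nash equilibrium under any non-summable schedule that eventually stays below a threshold depending only on the game. For nonlinear payoffs we show that the assertion is false as stated, and we determine when it is true. Assuming every equilibrium is dominant, a bounded non-summable schedule $\{\alpha_k\}$ gives convergence for all continuous operators if and only if $\sum\alpha_k^2<\infty$. If the schedule is nonincreasing, it gives convergence for all analytic operators if and only if $\sum\alpha_k^p<\infty$ for every $p>2$.
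\end{abstract}

\section{Introduction}

\epigraph{``Make haste slowly.''}{--- attributed to Augustus}

\subsection{Our question: When does dominance select an equilibrium?}

In the theory of incremental deployability of \citet{A18}, a Nash equilibrium is a state that no other state can displace by small profitable steps. An {\em evolutionarily dominant strategy} (EDS) is an equilibrium that can itself displace every non-equilibrium state. The main computational result of that paper, its Theorem 9, concerns the multiplicative weights algorithm Hedge \citep{FS}. It asserts that, for a continuous payoff operator on the simplex, the iterates converge from every interior start to a single equilibrium, provided that
\begin{itemize}
\item[(H1)] every equilibrium is an EDS, and
\item[(H2)] the learning rates satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$.
\end{itemize}
Hypothesis (H1) forces the equilibrium set to be convex, and (H2) excludes constant learning rates. There is also a gap in the proof. Its last step uses that the tails of $\sum\alpha_k(e^{\alpha_k}-1)$ vanish, which requires $\sum\alpha_k^2<\infty$. With that addition, the statement agrees with the known convergence theorems for mirror descent under strict coherence \citep{M19,Z20}. In this paper, we ask which of these assumptions Hedge really needs.

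\subsection{Our contributions and techniques}

\subsubsection{On symmetric bimatrix games}

Our main result, Theorem \ref{main}, removes both (H1) and the requirement $\alpha_k\to0$ when payoffs are linear. If the game has one EDS, Hedge converges to a single equilibrium under every non-summable schedule that is eventually small enough, constant schedules included. Even less is needed: it suffices that one strategy be strictly superior to every state that is not a fixed point of Hedge. The game need not be monotone or have a potential, and its equilibria may form a nonconvex continuum on the boundary of the simplex.

If (H1) does hold, we obtain the sharp last-iterate rate $O(1/A_k)$ in relative entropy, where $A_k=\sum_{j<k}\alpha_j$. With only one EDS, the distance to the limit can decay as slowly as the reciprocal of an $(n-3)$-fold iterated logarithm of $A_k$, where $n$ is the number of pure strategies.

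\subsubsection{On nonlinear payoff operators}

For nonlinear operators, (H1) and (H2) do not imply convergence. For example, it fails for a polynomial operator when $\alpha_k=(k+1)^{-1/3}$. Theorems \ref{suff} and \ref{nec} give the exact condition under which a bounded non-summable schedule yields convergence for every operator of a given class that satisfies (H1). Dominance has {\em order} $q$ if the payoff advantage of an EDS is at least a constant times the $q$th power of the distance to the equilibria.
\begin{center}
\begin{tabular}{lll}
operators & schedules & necessary and sufficient\\ \hline
continuous, or $C^\infty$ & all & $\sum\alpha_k^2<\infty$\\
analytic, or polynomial & nonincreasing & $\sum\alpha_k^p<\infty$ for all $p>2$\\
Lipschitz, of order $q>2$ & nonincreasing & $\sum\alpha_k^{2+2/(q-2)}<\infty$
\end{tabular}
\end{center}
Sufficiency in the first row is standard. The last row is unchanged if we also require monotonicity. Our counterexamples have a continuum of equilibria, so they do not affect the case of a unique, globally evolutionarily stable strategy. We also show that, for polynomial operators, (H1) cannot be relaxed to the existence of one EDS.

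\subsubsection{On the techniques}

A Hedge step reduces the relative entropy from a dominant strategy by the payoff advantage of that strategy, and raises it by a variance term. Near the boundary, the variance can be much larger than the advantage. Our first idea is a bounded correction to the potential that absorbs this excess (Lemma \ref{corrector}). Our second idea is a reflection identity for linear payoffs (Lemma \ref{reflect}). It lets an accumulation point of the iterates borrow stability from the one dominant strategy.

\subsection{Overview of the rest of this paper}

Section \ref{prelim} contains preliminaries and Section \ref{potential} constructs the corrected potential. Section \ref{linear} treats symmetric bimatrix games and Section \ref{nonlinear} treats nonlinear operators. We discuss related work in Section \ref{related} and conclude in Section \ref{conclusion}. Standard lemmas are proved in the appendices.

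\section{Game theory preliminaries}
\label{prelim}

\subsection{Payoff operators, equilibria, and fixed points}

Let $\X$ be the probability simplex in $\mathbb{R}^n$, with vertices $E_i$. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. An {\em operator} is a continuous map $C:\X\to[0,1]^n$, whose value at $X$ is written $CX$. A matrix $C$ with entries in $[0,1]$ represents the symmetric bimatrix game $(C,C^T)$. The range is only a normalization: shifting all payoffs changes nothing, and rescaling them amounts to rescaling the learning rate. Define
\[
u_i(X)=(CX)_i-X\cdot CX,\qquad W(X)=\sum_iX(i)u_i(X)^2,\qquad g_Y(X)=(Y-X)\cdot CX=Y\cdot u(X).
\]
Note that $|u_i|\le1$ and $X\cdot u(X)=0$. We call $X$ an {\em equilibrium} if $u(X)\le0$; for matrices, these are the symmetric Nash equilibrium strategies. We call $X$ a {\em fixed point} if $W(X)=0$. The two sets are denoted $NE^+(C)\subseteq FX(C)$.

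The operator is {\em monotone} if $(X-Y)\cdot(CX-CY)\le0$ for all $X,Y$. If $C$ is Lipschitz, $L\ge1$ denotes a constant such that $|u_i(X)-u_i(Y)|\le L\|X-Y\|$ for all $i,X,Y$. For matrices we may take $L=3$.

\subsection{Evolutionary dominance}

\begin{definition}
An equilibrium $X^*$ is an {\em EDS} if $g_{X^*}(X)>0$ for all $X\notin NE^+(C)$. A strategy $X^*$ is {\em quasi-dominant} if $g_{X^*}(X)>0$ for all $X\notin FX(C)$.
\end{definition}

The first notion is from \citet{A18}, where $NE^+(C)$ is called an {\em EDset} if it contains an EDS. Given a quasi-dominant $X^*$, we write
\[
g=g_{X^*},\qquad \Ti=\{X\in\X: g(X)=0\},\qquad d(X)=\min_{Z\in\Ti}\|X-Z\|.
\]
We say that $X^*$ has {\em order} $q$ with constant $\mu\in(0,1]$ if $g\ge\mu d^q$ on $\X$.

\begin{lemma}
\label{basic}
If $g_Y\ge0$ on $\X$, then $Y$ is an equilibrium. If $X^*$ is quasi-dominant, then $g\ge0$ and $NE^+(C)\subseteq\Ti\subseteq FX(C)$. Every EDS is quasi-dominant, with $\Ti=NE^+(C)$.
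\end{lemma}

\begin{proof}
The first claim is Minty's lemma: for $X_t=Y+t(X-Y)$ we have $(Y-X)\cdot CX_t=g_Y(X_t)/t\ge0$, and we let $t\downarrow0$. At an interior fixed point $u=0$, so $g=0$ there. Hence $g\ge0$ in the interior and, by continuity, everywhere. At an equilibrium $X$ we have $g(X)=X^*\cdot u(X)\le0$. The remaining claims follow from the definitions.
\end{proof}

Quasi-dominance is strictly weaker than having an EDset. Up to normalization, let
\[
C=\begin{pmatrix}0&0&0&0\\0&0&-2&-1\\0&1&0&-1\\0&-1&-1&0\end{pmatrix}.
\]
Then $g_{E_1}(X)=X(2)X(3)+2X(4)(X(2)+X(3))$ vanishes exactly on the three edges at $E_1$. These consist of fixed points, so $E_1$ is quasi-dominant. The equilibria form the nonconvex set $[E_1,E_3]\cup[E_1,E_4]$. An EDS $Y$ would satisfy $g_Y(E_3)\ge0$ and $g_Y(E_4)\ge0$, which forces $Y=E_1$. But $g_{E_1}(E_2)=0$, so there is no EDS.

\subsection{Multiplicative weights preliminaries}

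Hedge with learning rate $\alpha>0$ maps $X$ to $\hat X$, where
\begin{equation}
\label{hedge}
\hat X(i)=X(i)\,e^{\alpha u_i(X)-m},\qquad m=\ln\sum_jX(j)e^{\alpha u_j(X)}.
\end{equation}
A {\em schedule} is a bounded sequence $\alpha_k>0$ with $\sum\alpha_k=\infty$. The iterates $X^k$ always start at an interior $X^0$, and $\alpha_k$ is used in round $k$. We abbreviate $g(X^k)$, $W(X^k)$, $d(X^k)$ as $g_k$, $W_k$, $d_k$. The iterates stay interior, so we may discard finitely many rounds when proving convergence.

For interior $X$, the relative entropy $RE(Y,X)=\sum_{i:Y(i)>0}Y(i)\ln(Y(i)/X(i))$ satisfies the well-known bounds
\begin{equation}
\label{pinsker}
\tfrac12\|Y-X\|^2\le RE(Y,X)\le\sum_i\frac{(Y(i)-X(i))^2}{X(i)},
\end{equation}
and $RE(Y,X)\to0$ as $X\to Y$. The next three lemmas are standard and are proved in Appendix \ref{elementary}.

\begin{lemma}
\label{step}
Let $X$ be interior, $Y\in\X$, and $\alpha\le1$. Then
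\[
RE(Y,\hat X)=RE(Y,X)-\alpha g_Y(X)+m,\qquad \tfrac14\alpha^2W(X)\le m\le\alpha^2W(X),
\]
and $\|\hat X-X\|\le2\alpha\sum_iX(i)|u_i(X)|$.
\end{lemma}

\begin{lemma}
\label{limit}
If the iterates converge under some schedule, their limit is an equilibrium.
\end{lemma}

\begin{lemma}
\label{trap}
Let $Z$ be an accumulation point of a sequence of interior strategies $X^k$, let $O$ be a neighborhood of $Z$, and let $e_k\ge0$ be summable. If $RE(Z,X^{k+1})\le RE(Z,X^k)+e_k$ for all large $k$ with $X^k\in O$, then $X^k\to Z$.
\end{lemma}

\section{A corrected potential for multiplicative weights}
\label{potential}

In this section, $C$ is Lipschitz and $X^*$ is quasi-dominant. We would like to bound $W$ by a multiple of $d^2$. This is impossible pointwise: a strategy with mass $d$ and excess payoff of order one contributes a term of order $d$ to $W$. However, the mass of such a strategy changes at an exponential rate, and this makes the bound true up to a telescoping term. Define
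\[
\psi_i(X)=\operatorname{sgn}(u_i(X))\,\big(|u_i(X)|-Ld(X)\big)_+,\qquad \Psi(X)=\sum_iX(i)\psi_i(X).
\]

\begin{lemma}
\label{corrector}
We have $|\Psi|\le\min\{1,d\}$. If $X$ is interior and $\alpha\le1/(4L)$, then
\[
\alpha W(X)\le4\big(\Psi(\hat X)-\Psi(X)\big)+130\,\alpha L^2d(X)^2.
\]
\end{lemma}

\begin{proof}
Let $X$ be any strategy and $Z$ a nearest point of $\Ti$. If $Z(i)>0$, then $u_i(Z)=0$ because $Z$ is a fixed point. Hence $|u_i(X)|\le Ld(X)$ and $\psi_i(X)=0$. Therefore
\begin{equation}
\label{mass}
\sum_{i:\,\psi_i(X)\ne0}X(i)\le\sum_{i:\,Z(i)=0}X(i)\le d(X).
\end{equation}
Since $|\psi_i|\le1$, the first claim follows.

Now write $u_i,\psi_i,d,W$ for the values at $X$. By \eqref{mass},
\[
W\le\sum_iX(i)|u_i|\le\sum_iX(i)(|\psi_i|+Ld)\le2Ld.
\]
Lemma \ref{step} then gives $\delta:=\|\hat X-X\|\le4\alpha Ld\le d$ and $0\le m\le2\alpha^2Ld\le\alpha Ld$. We split the increment as
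\[
\Psi(\hat X)-\Psi(X)=\sum_i(\hat X(i)-X(i))\psi_i+\sum_i\hat X(i)\big(\psi_i(\hat X)-\psi_i\big).
\]

Consider the first sum. If $\psi_i>0$, then $\hat X(i)-X(i)\ge X(i)(\alpha u_i-m)\ge\alpha X(i)\psi_i$. If $\psi_i<0$, then
\[
\hat X(i)-X(i)\le X(i)(e^{\alpha u_i}-1)\le\tfrac12\alpha X(i)u_i\le\tfrac12\alpha X(i)\psi_i.
\]
Since $u_i^2\le2\psi_i^2+2L^2d^2$, the first sum is at least
\[
\tfrac12\alpha\sum_iX(i)\psi_i^2\ge\tfrac14\alpha W-\tfrac12\alpha L^2d^2.
\]

Consider the second sum. Both $u_i$ and $Ld$ are $L$-Lipschitz, so $|\psi_i(\hat X)-\psi_i|\le2L\delta$. Only indices with $\psi_i\ne0$ or $\psi_i(\hat X)\ne0$ contribute. By \eqref{mass} at $X$ and at $\hat X$, each of these two sets has $\hat X$-mass at most $d+\delta\le2d$. The second sum is therefore at least $-8L\delta d\ge-32\alpha L^2d^2$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}
\label{descent}
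Let $\mu\in(0,1]$ and $\ab=\mu/(260L^2)$, and put $\Lambda_Y=RE(Y,\cdot)-4\ab\Psi$. If $g_Y\ge\mu d^2$ on $\X$, then for interior $X$ and $\alpha\le\ab$,
\[
\Lambda_Y(\hat X)\le\Lambda_Y(X)-\tfrac12\alpha g_Y(X).
\]
Consequently, if $X^*$ has order $2$ with constant $\mu$ and $\alpha_k\le\ab$ for all large $k$, then
\begin{equation}
\label{summable}
\sum_k\alpha_k(g_k+W_k)<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Lemmas \ref{step} and \ref{corrector} give
\[
m\le\ab\,\alpha W(X)\le4\ab\big(\Psi(\hat X)-\Psi(X)\big)+\tfrac12\alpha\mu d(X)^2.
\]
Substituting this in the identity of Lemma \ref{step} proves the first claim. Since $\Lambda_{X^*}\ge-1$, telescoping gives $\sum\alpha_kg_k<\infty$, and hence $\sum\alpha_kd_k^2<\infty$. Summing Lemma \ref{corrector} then gives $\sum\alpha_kW_k<\infty$.
\end{proof}

\section{Convergence in symmetric bimatrix games}
\label{linear}

\subsection{One dominant strategy suffices}

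\begin{theorem}
\label{main}
Let $C$ be a matrix with entries in $[0,1]$ that has a quasi-dominant strategy (for example, let $C$ have an EDset). There is $\ab>0$, depending only on $C$, such that the following hold for every interior $X^0$ and every schedule with $\alpha_k\le\ab$ for all large $k$.
\begin{itemize}
\item[(i)] The iterates of Hedge converge to an equilibrium $Z$.
\item[(ii)] If every equilibrium is an EDS, then $RE(Z,X^k)=O(1/A_k)$.
\end{itemize}
\end{theorem}

The constant in (ii) may depend on the game, the start and the schedule. The proof needs two lemmas. The first is a known error bound \citep{LP,LS}, which we prove in Appendix \ref{errorproof} for completeness.

\begin{lemma}
\label{error}
Let $f$ be a polynomial of degree at most two that is nonnegative on a polytope and has a zero in it. Then, on the polytope, $f$ is at least a positive constant times the squared distance to the set of those zeros.
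\end{lemma}

Thus a quasi-dominant strategy of a matrix always has order $2$. The second lemma concerns points of $\Ti$, which need not be dominant or even neutrally stable. It shows that their local disadvantage is controlled by the quantities in \eqref{summable}.

\begin{lemma}
\label{reflect}
Let $C$ be a matrix, $X^*$ quasi-dominant, and $Z\in\Ti$. There are a neighborhood $O$ of $Z$ and $K\ge0$ such that
\[
\forall X\in O:\quad -g_Z(X)\le g(X)+KW(X).
\]
If $Z$ is an equilibrium, we may take $K=0$.
\end{lemma}

\begin{proof}
For $X$ near $Z$ we have $X\ge Z/2$, so the reflection $2X-Z$ is a strategy. By linearity and $g(Z)=0$,
\begin{align*}
0\le g(2X-Z)&=\big(2(X^*-X)-(X^*-Z)\big)\cdot(2CX-CZ)\\
&=4g(X)-2(X^*-X)\cdot CZ-2(X^*-Z)\cdot CX.
\end{align*}
Here $(X^*-X)\cdot CZ=(Z-X)\cdot CZ=-X\cdot u(Z)$, again because $g(Z)=0$. Also $(X^*-Z)\cdot CX=g(X)-g_Z(X)$. Therefore
\[
-g_Z(X)\le g(X)+X\cdot u(Z).
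\]
If $Z$ is an equilibrium, the last term is nonpositive. Otherwise, shrink the neighborhood so that $u_i(X)\ge u_i(Z)/2$ whenever $u_i(Z)>0$. For these indices, $X(i)u_i(Z)\le4X(i)u_i(X)^2/u_i(Z)$. Summing over them gives $X\cdot u(Z)\le KW(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{error}, $X^*$ has order $2$ with some constant $\mu$. Take $\ab$ from Lemma \ref{descent}, so that \eqref{summable} holds. Since $\sum\alpha_k=\infty$, we have $\liminf g_k=0$. Hence the iterates have an accumulation point $Z\in\Ti$. By Lemmas \ref{step} and \ref{reflect}, for large $k$ with $X^k\in O$,
\[
RE(Z,X^{k+1})\le RE(Z,X^k)+\alpha_k\big(g_k+(K+1)W_k\big).
\]
The last term is summable by \eqref{summable}. Lemma \ref{trap} gives $X^k\to Z$, and Lemma \ref{limit} shows that $Z$ is an equilibrium.

(ii) By Lemma \ref{basic}, $\Ti=NE^+(C)=\{Y:g_Y\ge0\}$, so $\Ti$ is convex. The equilibria of a matrix form a finite union of polytopes, one for each set of strategies required to be best responses and to carry all the mass. Hence $\Ti$ is a polytope. Each of its vertices is an EDS of order $2$, and $g_Y$ is affine in $Y$. We may therefore choose $\mu$, and with it $\ab$, so that $g_Y\ge\mu d^2$ for all $Y\in\Ti$. Discard the initial rounds so that $\alpha_k\le\ab$ throughout. By Lemma \ref{descent}, $\Lambda_Y(X^k)$ is nonincreasing for every $Y\in\Ti$.

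Since $u\le0$ on $\Ti$, we have $u_i\le Ld$ everywhere, so $-d\le\Psi\le0$. Thus
\[
RE(Y,X)\le\Lambda_Y(X)\le RE(Y,X)+d(X).
\]
Let $J$ be the union of the supports of the equilibria. It is the support of the average $Y^\circ$ of the vertices of $\Ti$. Since $RE(Y^\circ,X^k)$ is bounded, there is $c>0$ with $X^k(i)\ge c$ for all $k$ and all $i\in J$. The mass of $X^k$ outside $J$ is at most $d_k$. The upper bound in \eqref{pinsker} now gives
\begin{equation}
\label{upper}
\forall Y\in\Ti:\quad\Lambda_Y(X^k)\le c^{-1}\|Y-X^k\|^2+2d_k.
\end{equation}

Let $Y_k\in\Ti$ be nearest to $X^k$. As $d_k\le2$, we get $\Lambda_{Y_k}(X^k)\le K_1d_k$, where $K_1=2/c+2$. For $l\ge k$,
\[
\tfrac12\|Y_k-X^l\|^2\le\Lambda_{Y_k}(X^l)\le\Lambda_{Y_k}(X^k)\le K_1d_k.
\]
Letting $l\to\infty$ gives $\|Y_k-Z\|^2\le2K_1d_k$, and hence $\|Z-X^k\|^2\le(4K_1+4)d_k$. By \eqref{upper} with $Y=Z$, the sequence $\lambda_k=\Lambda_Z(X^k)\ge0$ satisfies $\lambda_k\le K_2d_k$ for a constant $K_2$. Lemma \ref{descent} then gives
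\[
\lambda_{k+1}\le\lambda_k-c'\alpha_k\lambda_k^2,\qquad c'=\mu/(2K_2^2).
\]
So either $\lambda_k$ is eventually zero, or $1/\lambda_{k+1}\ge1/\lambda_k+c'\alpha_k$ for all $k$. In both cases $RE(Z,X^k)\le\lambda_k=O(1/A_k)$.
\end{proof}

\subsection{Convergence can be extremely slow}

Let $\ln^{(j)}$ denote the $j$-fold iterated logarithm, with $\ln^{(0)}$ the identity.

\begin{proposition}
For every $n\ge3$ there is an $n\times n$ matrix with an EDset such that, from the uniform start and under any schedule with $\alpha_k\le1$, the distance from $X^k$ to its limit is $\Theta(1/\ln^{(n-3)}A_k)$. Moreover, the rate in Theorem \ref{main}(ii) is attained by a $2\times2$ matrix.
\end{proposition}

\begin{proof}
Label the strategies $0,\dots,N$, where $N=n-1$. Up to a shift by one, let
\[
(CX)_0=0,\qquad(CX)_i=-\sum_{j=1}^iX(j)\quad(0<i<N),\qquad(CX)_N=-X(N-1).
\]
Then $g_{E_0}(X)=-X\cdot CX$ is positive except on the edge $[E_0,E_N]$, where $CX=0$. Hence $E_0$ is an EDS. Put $S_i^k=\sum_{l<k}\alpha_lX^l(i)$. From the uniform start,
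\[
X^k(i)=X^k(i-1)e^{-S_i^k}\quad(0<i<N),\qquad X^k(N)=X^k(0)e^{-S_{N-1}^k}.
\]
Thus $X^k(0)\ge1/n$ and $S_0^k=\Theta(A_k)$. For $0<i<N$ we also get $e^{S_i^k}(S_i^{k+1}-S_i^k)=S_{i-1}^{k+1}-S_{i-1}^k$. Using $t\le e^t-1\le2t$ on $[0,1]$ and summing,
\[
1+S_{i-1}^k\le e^{S_i^k}\le1+2S_{i-1}^k.
\]
By induction, $S_i^k=\Theta(\ln^{(i)}A_k)$ for $i<N$. Hence $X^k(N)=\Theta(1/\ln^{(N-2)}A_k)$. Since $S_1^k\ge S_{N-1}^k$, we have $X^k(i)\le X^k(N)$ for $0<i<N$. So the iterates converge to $E_0$ at the stated rate.

If we keep only strategies $0$ and $1$, then $E_0$ is the unique equilibrium and is an EDS. The same computation gives $RE(E_0,X^k)\ge X^k(1)=\Theta(1/A_k)$.
\end{proof}

\subsection{The discrete-time replicator dynamic}

\citet{A16} studies the related map $\hat X(i)=X(i)(1+\alpha(CX)_i)/(1+\alpha X\cdot CX)$. That paper reports an unproved assertion of \citet{W91} on the global stability of an interior evolutionarily stable strategy, and leaves the case of a constant step size open. Such a strategy is an EDS, and Lemma \ref{reflect} gives global convergence for every EDset.

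\begin{proposition}
If the matrix $C$ has an EDset, then Theorem \ref{main}(i) also holds for this map.
\end{proposition}

\begin{proof}
Let $X^*$ be an EDS, of order $2$ with constant $\mu$, and let $\alpha\le\mu/(2L^2)$. The map is $\hat X(i)=X(i)(1+\beta u_i(X))$, where $\beta=\alpha/(1+\alpha X\cdot CX)\in[\alpha/2,\alpha]$. Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$,
\[
RE(Y,\hat X)\le RE(Y,X)-\beta g_Y(X)+\beta^2\sum_iY(i)u_i(X)^2.
\]
Let $Z'$ be an equilibrium nearest to $X$. If $u(Z')$ vanishes on the support of $Y$, the last term is at most $\beta^2L^2d(X)^2\le\beta g(X)/2$.

This applies to $Y=X^*$, because $u(Z')\le0$ and $X^*\cdot u(Z')=0$. Hence $\sum\alpha_kg_k<\infty$, and some accumulation point $Z$ is an equilibrium. It also applies to $Y=Z$ when $X$ is near $Z$, because the support of $Z'$ then contains that of $Z$. By Lemma \ref{reflect} with $K=0$, we get $RE(Z,\hat X)\le RE(Z,X)+2\alpha g(X)$ near $Z$. Lemma \ref{trap} completes the proof.
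\end{proof}

\section{Learning rates for nonlinear operators}
\label{nonlinear}

For $q>2$, let $p(q)=2+2/(q-2)$.

\subsection{Sufficient conditions}

\begin{theorem}
\label{suff}
Let $C$ be an operator with a quasi-dominant strategy $X^*$. Suppose the schedule satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $\sum\alpha_k^2<\infty$.
\item[(b)] $C$ is real analytic on a neighborhood of $\X$, and $\sum\alpha_k^p<\infty$ for every $p>2$.
\item[(c)] $C$ is Lipschitz, $X^*$ has order $q>2$, the schedule is nonincreasing, and $\sum\alpha_k^{p(q)}<\infty$.
\item[(d)] $C$ is Lipschitz, $X^*$ has order $2$ with constant $\mu$, and $\alpha_k\le\mu/(260L^2)$ for all large $k$.
\end{itemize}
Then $d(X^k)\to0$ from every interior start. If, moreover, every equilibrium is an EDS, the iterates converge to an equilibrium.
\end{theorem}

We use the {\L}ojasiewicz inequality \citep[Theorem 6.4]{BM} in the following form. If $f_1,f_2$ are analytic near a polytope, and every zero of $f_1$ in the polytope is a zero of $f_2$, then $|f_2|\le K|f_1|^\theta$ on the polytope for some $K>0$ and $\theta\in(0,1)$.

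\begin{proof}
Discarding finitely many rounds, assume $\alpha_k\le1$, and $\alpha_k\le1/(4L)$ in case (c). By Lemma \ref{step},
\begin{equation}
\label{tele}
\sum_{k\le N}\alpha_kg_k\le RE(X^*,X^0)+\sum_{k\le N}\alpha_k^2W_k.
\end{equation}
We first show that both series converge. This is clear in case (a), and it follows from \eqref{summable} in case (d). For the other cases, Young's inequality gives, for $K>0$ and $\theta\in(0,1)$, a constant $K'$ such that
\begin{equation}
\label{young}
K\alpha^2g^\theta=K\alpha^{2-\theta}(\alpha g)^\theta\le\tfrac12\alpha g+K'\alpha^{(2-\theta)/(1-\theta)}.
\end{equation}

In case (b), $W$ vanishes on $\Ti$, so $W\le Kg^\theta$ by the {\L}ojasiewicz inequality. The exponent $(2-\theta)/(1-\theta)$ exceeds $2$. In case (c), Lemma \ref{corrector} gives
\[
\alpha_k^2W_k\le4\alpha_k\big(\Psi(X^{k+1})-\Psi(X^k)\big)+K\alpha_k^2g_k^{2/q}.
\]
The first terms have bounded partial sums, by summation by parts, because $\alpha_k$ is nonincreasing and $|\Psi|\le1$. For $\theta=2/q$, the exponent in \eqref{young} is $p(q)$. In both cases we obtain
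\[
\sum_{k\le N}\alpha_k^2W_k\le\tfrac12\sum_{k\le N}\alpha_kg_k+O(1).
\]
Together with \eqref{tele}, this shows that both series converge.

It follows that $\liminf d_k=0$. Suppose that $d_k\ge2\epsilon>0$ for infinitely many $k$. For such a $k$, let $l>k$ be the first round with $d_l<\epsilon$. Since $\|X^{j+1}-X^j\|\le2\alpha_j$,
\[
\sum_{j=k}^{l-1}\alpha_jg_j\ge\tfrac12\epsilon\,\min\{g(X):d(X)\ge\epsilon\}>0.
\]
The right side does not depend on $k$, which contradicts $\sum\alpha_jg_j<\infty$. Hence $d_k\to0$.

Finally, suppose every equilibrium is an EDS. By Lemma \ref{basic}, $X^*$ is an EDS and $\Ti=NE^+(C)$. An accumulation point $Z$ is therefore an EDS, so $g_Z\ge0$. Apply Lemma \ref{trap} with $e_k=\alpha_k^2W_k$.
\end{proof}

\subsection{The conditions are necessary}

\begin{theorem}
\label{nec}
Let $\{\alpha_k\}$ be a schedule. In each case below, there is an operator of the stated kind, all of whose equilibria are EDSs, and an interior start from which Hedge does not converge.
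\begin{itemize}
\item[(a)] If $\sum\alpha_k^2=\infty$: a $C^\infty$ operator with $n=9$.
\item[(b)] If the schedule is nonincreasing, $q>2$, and $\sum\alpha_k^{p(q)}=\infty$: a monotone $C^1$ operator with $n=6$ whose EDSs have order $q$.
\item[(c)] If, in addition to the assumptions of (b), $q$ is even: a polynomial operator with $n=9$ whose EDSs have order $q$.
\end{itemize}
\end{theorem}

By rescaling the payoffs, we may assume $\alpha_k\le1$. The construction has two components. The first plays a weakly damped rock-paper-scissors game, in which the discretization error delays convergence. Its remaining payoff advantage drives the second component along the equilibrium set.

Let $P$ range over the simplex in $\mathbb{R}^3$, and let $\bar P$ be uniform. Put $\xi=P-\bar P$, $r=|\xi|<1$, $V=RE(\bar P,P)$, and
\[
R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\]
Then $RP=R\xi$ is orthogonal to $\xi$ and to the all-ones vector, and $|R\xi|^2=3r^2$. Given a continuous $\phi:[0,1]\to[0,1]$ that is positive on $(0,1]$, define
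\[
a(P)=\tfrac18\big(RP-\phi(r)\xi\big),\qquad\gamma(P)=(\bar P-P)\cdot a(P)=\tfrac18\phi(r)r^2.
\]
Let $P^k$ be the iterates of Hedge for $\frac12+a$ from an interior $P^0\ne\bar P$. Write $r_k,V_k,\gamma_k$ for the corresponding values.

\begin{lemma}
\label{fast}
Under the assumptions of Theorem \ref{nec}(b), take $\phi(r)=r^{q-2}$. Under those of (a), there is a suitable $\phi$ that is a $C^\infty$ function of $r^2$. In either case $P^k\ne\bar P$ for all $k$, and $P^k\to\bar P$ implies $\sum\alpha_k\gamma_k=\infty$.
\end{lemma}

\begin{proof}
By \eqref{pinsker} and $r^2\le\frac12\|\xi\|^2$, we have $r^2\le V\le r^2/\min_iP(i)$. The coordinates of $a$ sum to zero, so
\[
W(P)\ge\min_iP(i)\,|a|^2\ge\tfrac3{64}\min_iP(i)\,r^2.
\]
If $V\le1$, then $\min_iP(i)\ge P(1)P(2)P(3)=e^{-3V}/27\ge e^{-3}/27$. Lemma \ref{step} therefore gives an absolute constant $c\in(0,1)$ such that
\begin{equation}
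\label{heat}
V_{k+1}\ge\tfrac78V_k\ \text{ always},\qquad V_{k+1}\ge V_k-\alpha_k\gamma_k+c\alpha_k^2V_k\ \text{ if }V_k\le1.
\end{equation}

Suppose we have a nonincreasing positive sequence $v_k\le\min\{V_0,1/2\}$ such that
\begin{equation}
\label{floor}
\sum\alpha_k^2v_k=\infty,\qquad\phi(r)\le c\alpha_k\ \text{ whenever }r^2\le2v_k.
\end{equation}
We claim that $V_k\ge v_k$ for all $k$. If $V_k\ge2v_k$, then $V_{k+1}\ge v_k$ by the first bound in \eqref{heat}. If $v_k\le V_k\le2v_k$, then $\gamma_k\le c\alpha_kV_k$, and $V_{k+1}\ge V_k$ by the second bound. The claim follows by induction. If $P^k\to\bar P$, then for large $k$,
\[
\alpha_k\gamma_k\ge V_k-V_{k+1}+c\alpha_k^2v_k,
\]
and the right side has infinite sum.

It remains to arrange \eqref{floor}. For $\phi(r)=r^{q-2}$, take $v_k=\epsilon\alpha_k^{2/(q-2)}$ with $\epsilon>0$ small. In case (a), take $v_k=\epsilon/(1+\sum_{j\le k}\alpha_j^2)$. Then $v_k\downarrow0$, and $\sum\alpha_k^2v_k=\infty$ by the Abel--Dini theorem. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise, and put
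\[
\phi(r)=c\sum_{j\ge0}2^{-j-1}\Big(\min_{l\le j}\alpha_l\Big)\chi(r^2-2v_j).
\]
Each derivative of $\chi$ is bounded, so $\phi$ is a $C^\infty$ function of $r^2$. It is positive for $r>0$ and at most $1$. If $r^2\le2v_k$, only terms with $j>k$ contribute, so $\phi(r)\le c\alpha_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
The pure strategies are pairs $(i,j)$, with $i\in\{1,2,3\}$ and with $j$ taking two or three values. Let $P$ and $Q$ be the marginals of $X$. For a function $h$ with $|h_j|\le1/4$, to be chosen below, define
\[
(CX)_{ij}=\tfrac12+a_i(P)+\gamma(P)h_j(P,Q)\in[0,1].
\]
If $P=\bar P$, all payoffs are equal, so $X$ is an equilibrium. If $Y$ has marginals $\bar P$ and $Q'$, then
\[
g_Y(X)=\gamma(P)\big(1+(Q'-Q)\cdot h\big)\ge\tfrac12\gamma(P).
\]
Hence the equilibria are exactly the strategies with $P=\bar P$, and each is an EDS. Moving mass among the values of $i$ shows that $d(X)\le\|\xi\|\le\sqrt3\,r$. So these strategies have order $q$ when $\phi(r)=r^{q-2}$.

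Start from an interior product $X^0=P^0\otimes Q^0$. By \eqref{hedge}, $X^k=P^k\otimes Q^k$, where $P^k$ is as above, and $Q^k$ is updated by Hedge with payoffs $h(P^k,Q^k)$ and rates $\beta_k=\alpha_k\gamma_k>0$. If $X^k$ converges, then Lemmas \ref{limit} and \ref{fast} give $P^k\to\bar P$ and $\sum\beta_k=\infty$.

{\em Cases (a) and (c).} Take $h=RQ/4$ and $Q^0\ne\bar P$. The operator is $C^\infty$ in case (a) and polynomial in case (c). If $X^k$ converged, Lemma \ref{limit} would force $Q^k$ to converge to $\bar P$, the unique equilibrium of rock-paper-scissors. But $(\bar P-Q)\cdot RQ=0$, so $RE(\bar P,Q^k)$ is nondecreasing by Lemma \ref{step}. This is a contradiction.

{\em Case (b).} Write $Q=(s,1-s)$ and take $h=(\eta(\sigma(r)-s),0)$, where $\eta=(q+1)^{-2}$. Here $\sigma:(0,1]\to[\frac14,\frac34]$ is a $C^1$ function with $|r\sigma'(r)|\le1$, and $\gamma h$ is set to zero at $r=0$. The map
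\[
F(P,s)=\big(RP-r^{q-2}\xi,\ \eta r^q(\sigma(r)-s)\big)
\]
is $C^1$ because $q>2$. In a direction $(\zeta,t)$, the quadratic form of its Jacobian is at most
\[
-r^{q-2}|\zeta|^2+\eta(q+1)r^{q-1}|\zeta||t|-\eta r^qt^2\le0,
\]
since $\eta(q+1)^2\le4$. So $F$ is monotone. Now $(X-X')\cdot(CX-CX')$ equals $\frac18$ of the corresponding expression for $F$, so $C$ is monotone too.

The sequence $P^k$ does not depend on $\sigma$. If $P^k\not\to\bar P$, take $\sigma\equiv\frac12$ and we are done. Otherwise $0<r_k\to0$ and $\sum\beta_k=\infty$. We can then choose successive finite blocks $B_1,B_2,\dots$ of consecutive rounds, with gaps allowed between blocks, such that
\[
\sum_{k\in B_j}\beta_k\ge1,\qquad\max_{k\in B_{j+1}}r_k\le e^{-1}\min_{k\in B_j}r_k.
\]
On the interval spanned by $\{r_k:k\in B_j\}$, let $\sigma=\frac14$ for odd $j$ and $\sigma=\frac34$ for even $j$. These intervals are at distance at least $1$ in the variable $\ln r$, so $\sigma$ extends to a function of the required kind.

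The quantity $y_k=\ln(s_k/(1-s_k))$ satisfies $y_{k+1}-y_k=\eta\beta_k(\sigma(r_k)-s_k)$. Suppose $s_k\to s$. Since $s_k$ increases while it is below $\frac14$ and decreases while it is above $\frac34$, we have $0<s<1$. Thus $y_k$ converges. But $s$ is at distance at least $\frac14$ from one of $\frac14$ and $\frac34$. Over every late block of the corresponding parity, $y_k$ changes by at least $\eta/5$. This is a contradiction.
\end{proof}

\begin{corollary}
The three equivalences in the table of Section 1 hold. In particular, let $\alpha_k=(k+1)^{-\tau}$ with $0<\tau\le1$. Under (H1), Hedge converges from every interior start for all matrices whatever $\tau$ is, for all analytic operators if and only if $\tau\ge1/2$, and for all continuous operators if and only if $\tau>1/2$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{main}, \ref{suff} and \ref{nec}. For the second row, if $\sum\alpha_k^p=\infty$ for some $p>2$, apply Theorem \ref{nec}(c) with an even $q$ such that $p(q)\le p$.
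\end{proof}

\subsection{One dominant strategy does not suffice for nonlinear operators}

\begin{proposition}
There is a polynomial operator with $n=3$ that has an EDset, together with a nonempty open set of starts, from which Hedge does not converge under any schedule with $\alpha_k\le1$.
\end{proposition}

\begin{proof}
With the notation above, let $w=P(1)P(2)P(3)-\frac1{54}$ and $CP=\frac12+\frac18(w^2RP-w^4\xi)$. Then $g_{\bar P}=w^4r^2/8$. The equilibria are $\bar P$ and the closed curve $\{w=0\}$, and $\bar P$ is an EDS.

Put $D=V-\frac13\ln2$. Since $w=(e^{-3V}-\frac12)/27$, we have $w^2\le|w|\le|D|$, and $w=0$ exactly when $D=0$. Start where $D>0$. By Lemma \ref{step} and induction,
\[
D_{k+1}\ge D_k-\tfrac18\alpha_kw_k^4\ge D_k\big(1-\tfrac18\alpha_kw_k^2\big)>0.
\]
If the iterates converge, then by Lemma \ref{limit} their limit lies on the curve. So $D_k\to0$, which forces $\sum\alpha_kw_k^2=\infty$. The same sequence is generated by Hedge for the operator $\frac12+\frac18(RP-w^2\xi)$ under the schedule $\alpha_kw_k^2$. By Lemma \ref{limit}, the limit is an equilibrium of this operator. On the curve, this operator coincides with rock-paper-scissors, so the limit is $\bar P$. But $\bar P$ is not on the curve.
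\end{proof}

\section{Other related work}
\label{related}

\subsection{On mirror descent under variational stability}

Hedge is mirror descent with the entropic regularizer, and (H1) corresponds to strict coherence, or global variational stability. \citet{M19} and \citet{Z20} prove convergence to a point under such hypotheses with square-summable steps, and they allow noisy feedback. Theorem \ref{suff}(a) follows their line of argument. \citet{MZ} show that, with exact feedback, square summability is not needed to approach the solution {\em set}. Theorem \ref{nec} shows that it is needed to approach a point.

The closest result we know for constant steps is due to \citet{Az}. They obtain local convergence for steps of order $\mu/L^2$ near an isolated solution that satisfies a second-order sufficient condition, with a sharp $O(1/k)$ entropic rate on the boundary. They handle the boundary by subtracting the payoff vector at the solution. When there is a continuum of solutions, no single vector need serve this purpose, and $\Psi$ takes its place. Theorem \ref{main}(ii) is a global counterpart of their rate for non-isolated equilibria.

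Other algorithms work without strict dominance. Examples are optimistic multiplicative weights in saddle-point problems \citep{Or} and the ellipsoid method of \citet{An} under the Minty condition. Our results concern the unmodified Hedge dynamic.

\subsection{On multiplicative weights in games}

\citet{LA} prove convergence to a point for the replicator dynamic when the payoff matrix is itself symmetric. The use of relative entropy from an accumulation point, as in Lemma \ref{trap}, goes back at least to their work. \citet{Wa} analyze constant-rate exponential weights in symmetric $2\times2$ games. Large learning rates can produce chaos \citep{PPP}.

The outward drift of Hedge in zero-sum games, which drives our counterexamples, appears in \citet{A18} and \citet{BP}. Trajectories that spiral toward a curve of rest points are familiar from gradient flows \citep{AMA}. Perturbing a Lyapunov function by a small correction is a classical device in stochastic approximation \citep{KY}. The particular correction $\Psi$ and its combination with Lemma \ref{reflect} appear to be new.

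\section{Concluding remarks}
\label{conclusion}

In symmetric bimatrix games, one quasi-dominant strategy is enough for Hedge to select an equilibrium at a small constant learning rate. For nonlinear payoffs, the admissible schedules depend on how flat the payoff advantage can be near the equilibria.

Two questions remain. First, our threshold $\ab$ depends on an error-bound constant that we have not estimated from the entries of the matrix, so we make no claim of polynomial running time. Second, for monotone operators satisfying (H1), our results give convergence under $\alpha_k=(k+1)^{-\tau}$ when $1/2<\tau\le1$ and counterexamples when $\tau<1/2$. They decide the case $\tau=1/2$ only for operators that are analytic, or Lipschitz and of finite order.

\appendix

\section{Elementary properties of Hedge}
\label{elementary}

\begin{proof}[Proof of Lemma \ref{step}]
The identity follows by substituting \eqref{hedge} in the definition of $RE$. For $|t|\le1$ we have $1+t+t^2/3\le e^t\le1+t+t^2$. Since $X\cdot u(X)=0$, this gives $1+\alpha^2W/3\le e^m\le1+\alpha^2W$. The bounds on $m$ follow from $3t/4\le\ln(1+t)$ on $[0,1/3]$ and $\ln(1+t)\le t$. Finally, using $m\ge0$ and $X\cdot u(X)=0$,
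\[
\|\hat X-X\|=2\sum_i(\hat X(i)-X(i))_+\le2\sum_iX(i)(e^{\alpha u_i}-1)_+\le4\alpha\sum_iX(i)(u_i)_+=2\alpha\sum_iX(i)|u_i|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
If the limit $Z$ is not an equilibrium, there are $i,j$ with $Z(j)>0$ and $(CZ)_i>(CZ)_j$. Then $\ln(X^k(i)/X^k(j))$ eventually grows by at least a fixed positive multiple of $\alpha_k$ in each round, so it tends to infinity. This contradicts $X^k(j)\to Z(j)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trap}]
By \eqref{pinsker}, for all small $\epsilon>0$, every interior $X$ with $RE(Z,X)\le2\epsilon$ lies in $O$. Choose a large $k$ with $RE(Z,X^k)\le\epsilon$ and $\sum_{j\ge k}e_j\le\epsilon$. By induction on $l\ge k$, we have $RE(Z,X^l)\le\epsilon+\sum_{j=k}^{l-1}e_j\le2\epsilon$ and $X^l\in O$. Since $\epsilon$ is arbitrary, $X^l\to Z$.
\end{proof}

\section{The quadratic error bound}
\label{errorproof}

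\begin{proof}[Proof of Lemma \ref{error}]
We use induction on the dimension of the polytope, dimension zero being trivial. By compactness, it suffices to prove the bound near each zero $Z$. Since $Z$ minimizes $f$, the affine function $\ell(Y)=\nabla f(Z)\cdot(Y-Z)$ is nonnegative on the polytope.

Every point $X\ne Z$ of the polytope can be written as $Z+t(Y-Z)$, where $Y$ lies on a facet that does not contain $Z$. These facets are at positive distance from $Z$, so $t\le1/2$ when $X$ is near $Z$. As $f$ has degree at most two,
\[
f(X)=t(1-t)\ell(Y)+t^2f(Y)\ge t^2(\ell+f)(Y).
\]
If $\ell+f$ has no zero on the facet, then $f(X)\ge ct^2\ge c'\|X-Z\|^2$, with constants depending only on $Z$ and the facet. Otherwise, the induction hypothesis gives a zero $Y'$ of $\ell+f$ on the facet with $(\ell+f)(Y)\ge c\|Y-Y'\|^2$. Then $\ell(Y')=f(Y')=0$, so $X'=Z+t(Y'-Z)$ is a zero of $f$, and $f(X)\ge c\|X-X'\|^2$. There are finitely many facets, which completes the proof.
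\end{proof}

\end{document}
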